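# A Short Multiplier Proof of the Convergence Rates of an Accelerated Continuous-Time Algorithm for Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Dou, and Chen (2020) introduced an inertial algorithm with damping $\alpha/t$ for convex-concave bilinear saddle point problems. When a saddle point exists and $\alpha>3$, they proved boundedness, an $O(1/t^2)$ primal-dual gap, an $O(1/t)$ velocity, and an integral bound on the velocity. This paper derives all four conclusions, for differentiable convex costs, from one inner product and one integration. No Lyapunov function is chosen in advance and no optimality condition is used, although the resulting estimate is the known one. The same step gives the rates of their modified algorithm for $0<\alpha<3$. Since the estimate holds at every comparison point, it also shortens the proof that the trajectory converges for $\alpha\ge3$.

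*Keywords:* Accelerated method, continuous-time algorithm, saddle point problem, multiplier method.

## 1. INTRODUCTION

Bilinear saddle point problems include the Lagrangian formulations of convex programs with affine constraints. They are difficult to accelerate because the coupling between the two variables is a rotation rather than a gradient.

For unconstrained convex minimization, the damping $\alpha/t$ gives the rate $O(1/t^2)$ when $\alpha\ge3$ (see Su et al. (2016); Attouch et al. (2018)) and $O(t^{-2\alpha/3})$ when $0<\alpha<3$ (see Attouch et al. (2019)). Zeng et al. (2020) obtained the same rates for bilinear saddle point problems by evaluating the coupling at an extrapolated point. He et al. (2024) and Ding et al. (2023) studied more general parameters.

The most compact treatments known to us are recent. He and Fang (2026) write the algorithm as one equation with a convex gradient and a skew-symmetric matrix, a splitting used by Chen and Wei (2023) for strongly convex problems. They also prove that the trajectory converges. Wang and Peypouquet (2026) use a similar form with Hessian-driven damping. Both papers base their rates on a prescribed energy, whose pieces are differentiated and recombined. For unconstrained problems, Suh et al. (2022) instead derive the energy by multiplying the equation by the derivative of a dilated coordinate such as $t^2(x-x^*)$. We use their multiplier.

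Two questions guide this paper:

(1) Can the theorem of Zeng et al. (2020) be read off from the equation, without constructing a Lyapunov function?

(2) Which part of the argument needs the comparison point to be a saddle point?

Our contributions, for differentiable convex costs and problems that have a saddle point, are the following:

- We give a short, complete proof of the theorem for $\alpha>3$. The multiplier is orthogonal to the coupling, and it turns each remaining term separately into a derivative plus a nonnegative remainder. The same step handles the modified algorithm for $0<\alpha<3$.
- We show that the saddle point property is needed only for the sign of the gap. For the algorithm of Zeng et al. (2020) with $\alpha\ge3$, this reduces the longest step in the convergence proof of He and Fang (2026) to a passage to the limit.

Section 2 states the problem and the algorithm. Section 3 gives the results and compares the proofs. Section 4 works out two examples, and Section 5 concludes. The proofs are in the appendices.

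## 2. PROBLEM FORMULATION AND ALGORITHM

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $z=(x,y)$ for a point of $\mathbb R^q\times\mathbb R^m$. A bound $O(t^{-r})$ means a bound $Ct^{-r}$ valid for all $t\ge t_0$. The argument $t$ is often omitted.

### 2.2 Problem Formulation

The problem is

$$\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^m}L(x,y),\qquad L(x,y)=f(x)+y^\top(Ax-b)-g(y),\tag{1}$$

where $A\in\mathbb R^{m\times q}$ and $b\in\mathbb R^m$. The functions $f$ and $g$ are convex and differentiable, hence continuously differentiable. For any comparison point $\zeta=(\xi,\eta)$, define the gap

$$G_\zeta(z)=L(x,\eta)-L(\xi,y).$$

This function is convex in $z$ and vanishes at $z=\zeta$, so

$$G_\zeta(z)\le\langle z-\zeta,\nabla G_\zeta(z)\rangle.\tag{2}$$

By the definition of a saddle point, $\zeta$ is a saddle point of $L$ exactly when $G_\zeta\ge0$ everywhere.

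*Assumption 1.* The function $L$ has a saddle point $z^*=(x^*,y^*)$.

### 2.3 Accelerated Algorithm

Given $\alpha>0$, a gain $\theta>0$, and initial values $z_0,\dot z_0$ at a time $t_0>0$, consider

$$\ddot x+\frac\alpha t\dot x+\nabla f(x)+A^\top(y+\theta t\dot y)=0,\tag{3a}$$

$$\ddot y+\frac\alpha t\dot y+\nabla g(y)-A(x+\theta t\dot x)+b=0.\tag{3b}$$

Algorithm (4) of Zeng et al. (2020) is the case $\alpha>3$, $\theta=1/2$. Their algorithm (9) is the case $0<\alpha<3$, $\theta=3/(2\alpha)$.

A *trajectory* is a maximal solution of (3). We use two standard facts about differential equations with a continuous right-hand side (Hartman (2002), Chapter II). Maximal solutions exist, and one whose state $(z,\dot z)$ is bounded on bounded time intervals is defined for all $t\ge t_0$. The trajectory is unique if the gradients are locally Lipschitz, but uniqueness is not needed below.

## 3. MAIN RESULTS

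### 3.1 Analysis of the Case $\alpha>3$

For a comparison point $\zeta$, set

$$m_0(\zeta)=\tfrac12\|2(z_0-\zeta)+t_0\dot z_0\|^2+(\alpha-3)\|z_0-\zeta\|^2+t_0^2G_\zeta(z_0),$$

and write $m_0=m_0(z^*)$. The following is Theorem 1 of Zeng et al. (2020), with explicit constants and without second derivatives of $f$ and $g$. Its proof is in Appendix A.

**Theorem 1.** Let Assumption 1 hold, and let $\alpha>3$ and $\theta=1/2$. Every trajectory of (3) is defined for all $t\ge t_0$ and has the following properties.

(i) Both $z$ and $t\dot z$ are bounded:

$$\|z-z^*\|\le\sqrt{\frac{m_0}{\alpha-3}},\qquad t\|\dot z\|\le\sqrt{2m_0}+2\sqrt{\frac{m_0}{\alpha-3}}.$$

(ii) The gap satisfies $0\le L(x,y^*)-L(x^*,y)\le m_0/t^2$, and $\|\dot x\|$ and $\|\dot y\|$ are $O(1/t)$.

(iii) The velocities satisfy

$$\int_{t_0}^\infty t\big(\|\dot x\|^2+\|\dot y\|^2\big)\,\mathrm dt\le\frac{m_0}{\alpha-3}.$$

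*Remark 1.* Global existence, boundedness of $(z,t\dot z)$, and (ii) also hold for $\alpha=3$, as shown in He and Fang (2026) and Wang and Peypouquet (2026). To see this here, put $u=z-z^*$ and $w=2u+t\dot z$. Inequality (A.4) still gives $\|w\|\le\sqrt{2m_0}$ and the gap bound. Integrating $\frac{\mathrm d}{\mathrm dt}(t^2u)=tw$ gives $\|u\|\le\max\{\|u(t_0)\|,\sqrt{m_0/2}\}$, so $t\dot z=w-2u$ is bounded too. ◊

### 3.2 Analysis of the Case $0<\alpha<3$

The next result is Theorem 2 of Zeng et al. (2020). Its proof is in Appendix B.

**Theorem 2.** Let Assumption 1 hold, and let $0<\alpha<3$ and $\theta=3/(2\alpha)$. Every trajectory of (3) is defined for all $t\ge t_0$, and

(i) $L(x,y^*)-L(x^*,y)=O(t^{-2\alpha/3})$;

(ii) $\|\dot x\|$ and $\|\dot y\|$ are $O(t^{-\alpha/3})$.

### 3.3 Discussion of Results

The proof of Theorem 1 compares with earlier ones as follows.

(1) Zeng et al. (2020) prescribe a Lyapunov function with five terms. They reach its decay through their relations (A.5)–(A.15), in which eight coupling terms cancel in pairs.

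(2) The skew-symmetric form of He and Fang (2026) removes these eight terms. One must still supply a three-term energy, differentiate it, substitute the equation, and cancel the terms $\langle\dot z,\nabla G_{z^*}\rangle$ and $\langle z-z^*,\dot z\rangle$ between its pieces. The two-term energy underlying Theorem 7 of Wang and Peypouquet (2026) requires $\theta=1/(\alpha-1)$, so it does not cover Theorem 1.

(3) Appendix A takes one inner product. The three resulting terms are treated independently, and nothing cancels between them. The energy and all its coefficients come out of the calculation.

The quantity in (A.3) is exactly the Lyapunov function of Zeng et al. (2020), and the underlying algebra is equivalent. For Theorem 1, the gain over the skew-symmetric treatment is therefore a shorter derivation of the same estimate, not a new estimate.

*Remark 2.* The multiplier need not be guessed either. Let $J(x,y)=(-A^\top y,Ax)$, $u=z-\zeta$, and $w=2u+t\dot z$. The coupling in (A.1) is a multiple of $Jw$, and

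$$\langle\lambda u+\mu\dot z,Jw\rangle=(\lambda t-2\mu)\langle u,J\dot z\rangle.$$

If $A\ne0$, this vanishes for all states only when $\lambda u+\mu\dot z$ is proportional to $w$. ◊

The saving is larger for convergence of the trajectory, because (A.3) holds for every $\zeta$. Free comparison points are familiar from the partial gap of Chambolle and Pock (2011) and, for the dual variable of a constrained problem, from Boţ and Nguyen (2021). The following theorem is proved in Appendix C.

**Theorem 3.** Let Assumption 1 hold, and let $\alpha\ge3$ and $\theta=1/2$. Along every trajectory of (3),

(i) $G_\zeta(z(t))\le m_0(\zeta)/t^2$ for all $\zeta\in\mathbb R^q\times\mathbb R^m$ and all $t\ge t_0$;

(ii) $z(t)$ converges to a saddle point of $L$.

Part (ii) is due to He and Fang (2026), who treat all $\theta\in[1/(\alpha-1),1/2]$. Their Lemma 3.2 shows that cluster points are saddle points by proving convergence of the gradient and then estimating an integral representation of the coupling. Here that lemma follows immediately from (i).

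## 4. EXAMPLES

Both examples have $f=g=0$, $b=0$, $\theta=1/2$, and $z^*=0$.

*Example 1.* Let $A=0$ and $\alpha>3$. For any vector $c$, the curve $z=ct^{1-\alpha}$ solves (3), and

$$\int_{t_0}^\infty t\|\dot z\|^2\,\mathrm dt=\frac{\alpha-1}{2}\|c\|^2t_0^{2-2\alpha}=\frac{m_0}{\alpha-3}.$$

Thus the constant in Theorem 1(iii) is attained.

*Example 2.* Let $q=m=1$, $A=1$, and $\alpha=3$, and identify $z$ with $x+\mathrm iy$. For $w=2z+t\dot z$, equation (A.1) becomes $\dot w=\mathrm itw/2$. Hence

$$w=w(t_0)e^{\mathrm i(t^2-t_0^2)/4},\qquad t^2z=t_0^2z_0-2\mathrm i\big(w-w(t_0)\big).$$

The coupling only rotates $w$. Since $t|\dot z|\to|w(t_0)|$, the velocity rate in Remark 1 cannot be improved.

## 5. CONCLUSIONS

For bilinear problems with differentiable convex costs and a saddle point, both theorems of Zeng et al. (2020) follow from multiplying the algorithm by its own extrapolated displacement. This multiplier removes the coupling and produces the energy estimate directly. For $\alpha\ge3$ and $\theta=1/2$, the estimate holds at all comparison points and gives a short proof of convergence.

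## Appendix A. PROOF OF THEOREM 1

*Step (i): Multiply.* Fix any $\zeta$, and put $G=G_\zeta$, $u=z-\zeta$, and $w=(X,Y)=2u+t\dot z$. The extrapolated point in (3) is $\zeta+w/2$, and $\dot w=3\dot z+t\ddot z$. So $t$ times (3) reads

$$\dot w+(\alpha-3)\dot z+t\nabla G(z)=\tfrac t2\,(-A^\top Y,\;AX).\tag{A.1}$$

Take the inner product with $w$. The right side gives zero. On the left, using (2) in the last line,

$$\begin{aligned}\langle w,\dot w\rangle&=\tfrac{\mathrm d}{\mathrm dt}\tfrac12\|w\|^2,\\ \langle w,\dot z\rangle&=\tfrac{\mathrm d}{\mathrm dt}\|u\|^2+t\|\dot z\|^2,\\ \langle w,t\nabla G\rangle&=2t\langle u,\nabla G\rangle+t^2\tfrac{\mathrm d}{\mathrm dt}G\;\ge\;\tfrac{\mathrm d}{\mathrm dt}(t^2G).\end{aligned}\tag{A.2}$$

Therefore

$$\frac{\mathrm d}{\mathrm dt}\Big[\tfrac12\|w\|^2+(\alpha-3)\|u\|^2+t^2G\Big]+(\alpha-3)t\|\dot z\|^2\le0.\tag{A.3}$$

*Step (ii): Integrate.* From (A.3),

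$$\tfrac12\|w\|^2+(\alpha-3)\|u\|^2+t^2G+(\alpha-3)\int_{t_0}^ts\|\dot z(s)\|^2\,\mathrm ds\le m_0(\zeta).\tag{A.4}$$

For $\zeta=z^*$ all four terms are nonnegative, so each is at most $m_0$. The first two, with $t\dot z=w-2u$, give (i). This in turn gives global existence and the velocity rates. The third term gives the gap bound in (ii), and the fourth gives (iii). ∎

## Appendix B. PROOF OF THEOREM 2

Put $p=1/\theta=2\alpha/3$ and $\beta=1-\alpha/3>0$, so that $2-p=2\beta$. Let $G=G_{z^*}$, $u=z-z^*$, and $w=(X,Y)=pu+t\dot z$. Now $t$ times (3) reads

$$\dot w-\beta\dot z+t\nabla G(z)=\tfrac tp\,(-A^\top Y,\;AX).$$

Taking the inner product with $w$ and using (2) gives

$$\frac{\mathrm d}{\mathrm dt}\Big[\tfrac12\|w\|^2+t^2G\Big]\le2\beta tG+\beta\langle w,\dot z\rangle.$$

Add $\beta p\langle u,\dot z\rangle$ to both sides, and note that

$$t\langle w+pu,\dot z\rangle=\|w\|^2-p^2\|u\|^2\le\|w\|^2.$$

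Thus $W=\frac12\|w\|^2+t^2G+\frac{\beta p}2\|u\|^2$ satisfies $t\dot W\le2\beta W$, and so

$$W(t)\le W(t_0)(t/t_0)^{2\beta}.$$

The three terms of $W$ are nonnegative. Hence $u$ and $w$ are $O(t^\beta)$, and the trajectory is global. Moreover, $G=O(t^{2\beta-2})=O(t^{-2\alpha/3})$ and $\|\dot z\|=\|w-pu\|/t=O(t^{-\alpha/3})$. ∎

## Appendix C. PROOF OF THEOREM 3

(i) Inequality (A.4) holds for every $\zeta$. Drop its first, second, and fourth terms, which are nonnegative for $\alpha\ge3$.

(ii) The trajectory is global and bounded by Theorem 1 and Remark 1. Let $a$ be a cluster point. Passing to the limit in (i) gives $G_a(\zeta)=-G_\zeta(a)\ge0$ for all $\zeta$. So $a$ is a saddle point.

To show that there is only one cluster point, we follow Jang and Ryu (2025) and He and Fang (2026). Let $a$ and $c$ be cluster points. The numbers $G_a(c)=-G_c(a)$ and $G_c(a)$ are both nonnegative, so both vanish. Thus $c$ minimizes both $G_a$ and $G_c$, with value zero. The function $G_a-G_c$ is affine, with zero value and zero gradient at $c$, so $G_a=G_c$.

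Let $V_\zeta$ denote the bracket in (A.3), and put $h=\|z-a\|^2-\|z-c\|^2$. The functions $V_a$ and $V_c$ are nonnegative and nonincreasing, so

$$V_a-V_c=t\dot h+(\alpha-1)h=t^{2-\alpha}\frac{\mathrm d}{\mathrm dt}\big(t^{\alpha-1}h\big)$$

has a finite limit. By l'Hôpital's rule applied to $(t^{\alpha-1}h)/t^{\alpha-1}$, the function $h$ also has a limit. Along subsequences, $h$ tends to both $-\|a-c\|^2$ and $\|a-c\|^2$. Hence $a=c$, and the bounded trajectory converges. ∎
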